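# Convex Optimization with a Membership Oracle in Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Vempala showed that $O^*(n^{4.5})$ membership queries suffice to minimize a linear function over a convex set in $\mathbb{R}^n$. The best guarantee since then is $O^*(n^2)$ queries and $O^*(n^3)$ arithmetic operations, and this number of queries is now known to be nearly optimal. We give an algorithm that makes $O^*(n^2)$ queries and uses $O^*(n^{2.94})$ operations in total. To our knowledge, this is the first subcubic bound for the problem.

The algorithm is a cutting plane method that usually knows its current center only up to a large Gaussian error. We hide this error inside a wider Gaussian cloud of query points, so that the cuts still pass close to the true center.

## 1 Introduction

We consider minimizing a linear function over a convex set $K\subset\mathbb{R}^n$ that is accessible only through membership queries. Kalai and Vempala [10] solved this problem by simulated annealing with $O^*(n^{4.5})$ queries. Lee, Sidford and Vempala [11] reduced the cost to $O^*(n^2)$ queries and $O^*(n^3)$ arithmetic operations. Vempala [15] recently proved that $\Omega(n^2/\log^2 n)$ queries are necessary, so the remaining polynomial gap is in the running time. (Here $O^*$ hides powers of the logarithms of the dimension, the radius ratio, the inverse relative accuracy and the inverse failure probability.)

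The cubic bound has a simple source. The fastest cutting plane methods use about $n$ cuts. After each cut they multiply its normal by a dense $n\times n$ matrix to find the next center. Fast matrix multiplication would help if these products could be grouped, but each cut depends on the preceding product.

We postpone the products and proceed with random estimates of them. The estimated center can be polynomially far from the true one in the local metric. Two facts make it usable:

1. Almost all of the error is isotropic Gaussian noise, which is small in any direction chosen independently of it.
2. If we move a Gaussian cloud of points a small fraction of the way toward the estimate, then one point of the cloud reveals little about the noise. A subgradient at that point is therefore nearly orthogonal to the error.

Section 2 gives the algorithm, and Section 4 proves the bounds of $O^*(n^2)$ queries and $O^*(n^{2.94})$ operations. Section 5 discusses optimality, and Section 6 treats general convex objectives.

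### 1.1 Related work

The annealing algorithm of [10] improved on Bertsimas and Vempala [3], and was refined for structured sets by Abernethy and Hazan [1]. The closest result to ours is [11]. It computes subgradients at randomly perturbed points and passes them to the cutting plane method of Lee, Sidford and Wong [12]. Lemma 3.2 below adapts its subgradient routine. The cutting plane methods of [12] and of Jiang, Lee, Song and Wong [9], both building on Vaidya [14], take $O^*(n^3)$ time. The recent preprint [17] also has quadratic work per iteration.

Several ingredients have precedents. Resetting or dropping old cuts, and the determinant argument in Lemma 4.1, come from Atkinson and Vaidya [2]. Delayed updates, fast matrix multiplication and sketching are combined in interior point methods for explicit programs [4, 13]. The cloud draws on randomized smoothing [8] and on querying at a running average of the iterates [7]. The main new step is Lemma 4.3, which shows that a sketched center suffices for an arbitrary convex function.

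## 2 Algorithm and guarantees

We count exact operations on real numbers, including comparisons, square roots, and Gaussian or uniform draws. The oracle reads its query from an array of $n$ numbers that persists between calls, and **every write to this array is counted**.

**Theorem 2.1** *Let $K\subset\mathbb{R}^n$ be a convex set with $B(X_{\rm init},r)\subseteq K\subseteq B(X_{\rm init},R)$, and let $|c|=1$. Given a membership oracle for $K$, together with $X_{\rm init},r,R,c,\varepsilon,\delta$, a randomized algorithm outputs $x\in K$ such that, with probability at least $1-\delta$,*
$$c\cdot x\le \inf_{y\in K}c\cdot y+\varepsilon .$$
*It makes $O^*(n^2)$ membership queries and uses $O^*(n^{2.94})$ operations.*

The main subroutine, Search, looks for a point where a convex $1$-Lipschitz function $f:\mathbb{R}^n\to\mathbb{R}$ is at most $9\eta$. For $\eta,\delta\in(0,1/2]$, set
$$L=C_0\ln\frac{n}{\eta\delta},\qquad k=\lceil n^{0.062}\rceil,\qquad h=k\lceil\sqrt n\rceil,\qquad d=\lceil C^2hL\rceil,$$
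$$\tau=\frac1{2h},\qquad \sigma=\frac1{C\sqrt{nL}},\qquad J=\lceil ChL\rceil,\qquad N=\lceil 2JL\rceil,$$
$$\gamma=\frac1{1000k},\qquad \theta=\frac{\tau\eta}2,\qquad D=CnL .$$
Here $C$ is a large absolute constant, and $C_0$ is a large constant chosen after $C$. Note that $k^5\le16h$ and $nk^2\le h^2$. *With high probability* means with probability $1-O(e^{-L})$, conditional on the past.

Search accesses $f$ in two ways. It can evaluate a fixed measurable function $\tilde f$ with $|\tilde f-f|\le\theta$. It can also call a routine that, given $|x|\le D$ and fresh random coins, returns with high probability an *approximate subgradient*. This is a vector $g$ with $|g|\le2$ and
$$f(y)\ge f(x)+g\cdot(y-x)-\theta\qquad\text{for all }|y|\le D. \tag{1}$$

A *cut* is an affine function $s_j(x)=b_j-a_j\cdot x$. It is either *live*, with a coefficient $\beta_j$, or *retired*, with a coefficient $u_j$. The cuts define the quadratic
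$$q(x)=\tfrac12|x|^2+\sum_{j\text{ live}}\Big(\tfrac12s_j(x)^2-\beta_js_j(x)\Big)-\sum_{j\text{ retired}}u_js_j(x).$$
Its minimizer $z$ is the *center*, and its Hessian is $M=I+\sum_{j\text{ live}}a_ja_j^T$. Write $\|v\|_M=\sqrt{v^TMv}$ and $\|a\|_*=\sqrt{a^TM^{-1}a}$. Every live cut has $\|a_j\|_*\le1$.

Each change to $q$ is an *update*. A *batch* consists of $k$ updates, and a *phase* consists of $h$ updates. The *cloud* is an affine map $X:\mathbb{R}^n\to\mathbb{R}^n$, which we apply to standard Gaussian vectors.

**The Algorithm** (Search).

Start with no cuts. At the beginning of each phase, compute $z$ and a square matrix $E$ with $EE^T=M^{-1}$, and reset the cloud to $X(\xi)=z+\sigma E\xi$. Repeat the following steps.

1. Compute estimates $\tilde s_j$ of $s_j(z)$ for all live cuts.
2. If some live cut has $\beta_j-\tilde s_j\le1/2$, choose one, estimate $\|a_j\|_*$, and *relax* it:
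   - If the estimate is at most $3/4$, retire the cut with $u_j=\beta_j-\tilde s_j$.
   - Otherwise *halve* it: replace $(s_j,\beta_j)$ by $(s_j/2,\ 2\beta_j-\frac32\tilde s_j)$.
3. If there is no such cut, run trials until one produces a cut. Scale this cut so that the estimate of $\|a\|_*$ is $1/100$, and add it as a live cut with $\beta=1$.

A *trial* proceeds as follows.

- Draw a fresh affine *target map* $Z$, and put $X'=(1-\tau)X+\tau Z$.
- Draw $N$ independent standard Gaussian vectors $\xi$.
- If one has $\tilde f(X(\xi))\le8\eta$, end Search and return $X(\xi)$.
- Otherwise, if one has $\tilde f(X'(\xi))>(1-\tau/2)\tilde f(X(\xi))$, take the first such $\xi$. Compute an approximate subgradient $g$ at $X'(\xi)$, and produce the cut $s(x)=g\cdot(Z(\xi)-x)$.
- Otherwise *accept* the trial and set $X:=X'$.

The estimates and the target map are constructed in Section 4.2. Search reports failure if it exceeds the resource bounds below, meets an undefined operation, or would evaluate $\tilde f$ outside $B(0,D)$.

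**Theorem 2.2** *Search uses $O^*(n)$ approximate subgradients, $O^*(n^{1.57})$ evaluations of $\tilde f$, and $O^*(n^{2.94})$ other operations. Any point it returns has $f\le9\eta$. If there is an $x^*$ with $|x^*|\le1$ and $f(x^*)\le0$, then it returns a point with probability at least $1-\delta$.*

## 3 Preliminaries

We use the following bounds from fast linear algebra.

**Theorem 3.1** ([5, 6]) *Let $\omega=2.376$. Two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. For $k=O(n^{0.17})$, an $n\times n$ matrix and an $n\times k$ matrix can be multiplied in $O(n^{2.001})$ operations.*

By block recursion, inversion and Cholesky factorization of positive definite matrices also cost $O(n^\omega)$. By splitting into square blocks, a product with one dimension $O^*(n)$ and two dimensions $O^*(h)$ costs $O^*(nh^{\omega-1})$.

We need two standard Gaussian estimates [16]. With high probability, a standard Gaussian vector in $\mathbb{R}^p$ has length $O(\sqrt{pL})$. If $d\ge pL$, then with high probability a $p\times d$ standard Gaussian matrix $G$ satisfies
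$$\|GG^T/d-I\|=O\big(\sqrt{pL/d}\big). \tag{2}$$
The implied constants in our error estimates do not depend on $C$ or $C_0$. Orthogonal projection onto a subspace $S$ is written $P_S$.

The next lemma is proved in the appendix. In it, $\|x\|_K=\inf\{t>0:x\in tK\}$.

**Lemma 3.2** *Suppose $B(0,r)\subseteq K$, and let $\phi(x)=r\|x\|_K$. At any point of $B(0,D)$:*

*(a) $\phi$ can be evaluated deterministically to within $\theta/2$, using $O(L)$ queries and $O(nL)$ operations.*

*(b) An approximate subgradient of $\phi$, with $\theta/2$ in place of $\theta$, can be found with high probability, using $O(nL)$ queries and $O(nL)$ operations.*

## 4 Analysis of the algorithm

Section 4.1 bounds the number of updates, assuming that the estimates and cuts are good. Section 4.2 supplies the estimates, and Section 4.3 supplies the cuts. Section 4.4 adds up the costs. Until then we assume that $x^*$ exists as in Theorem 2.2.

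The three properties we need are:

- **(P1)** In Step 1, $|\tilde s_j-s_j(z)|\le\gamma$. The estimates are exact if no cut has been added in the current batch.
- **(P2)** Each estimate of $\|a\|_*$ is correct to within a factor of $1.1$.
- **(P3)** Each cut produced has $a\ne0$, $\ s(x^*)\ge\eta|a|$, and $|s(z)|\le\frac12\|a\|_*$.

Property (P3) is invariant under positive scaling of the cut.

### 4.1 The number of updates

**Lemma 4.1** *As long as (P1)–(P3) hold, the number of updates is $O(nL)$, and $|z-x^*|=O(\sqrt{nL})$. Each update moves the center by at most $1$ in the norm of the new Hessian.*

*Proof.* Let $\Psi=\min q$, which is initially $0$. For a live cut define the multiplier $u_j=\beta_j-s_j(z)$. We show inductively that all live cuts have $\beta_j\ge1$ and that all cuts have $u_j\ge0.48$. Primes denote values after an update.

Consider an addition. The new cut has $0.009\le\|a\|_*\le0.011$ and $|s(z)|\le0.0055$. Since $\nabla q'(z)=(1-s(z))a$ and $q'\ge q-s$,
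$$\|z'-z\|_{M'}\le0.012,\qquad \Psi'\ge\Psi-s(z)-\tfrac12\|a\|_*^2\ge\Psi-0.006 .$$

Next consider a relaxation. Its effect is
$$q'=q-\tfrac\mu2(s_j-\tilde s_j)^2+\tfrac\mu2\tilde s_j^2,$$
where $\mu=1$ for retirement and $\mu=3/4$ for halving. In the first case (P2) gives $\|a_j\|_*^2\le3/4$, so in both cases $M'\succeq M/4$. It follows that
$$\|z'-z\|_{M'}\le2|s_j(z)-\tilde s_j|\le2\gamma .$$
Also $\tilde s_j\ge\beta_j-1/2\ge1/2$, so
$$\Psi'\ge\Psi+\tfrac3{32}-\tfrac12\gamma^2-2\gamma^2\ge\Psi+0.09 .$$

We now check the invariants. Moving the center changes each live multiplier by at most $\|z'-z\|_{M'}$. Just before an addition, all live multipliers exceed $1/2-\gamma$. Just after it, they are all at least $0.487$, including the new one.

Before the next addition, at most $k$ relaxations use inexact estimates, and only these move the center. Their total effect on a multiplier is at most $2\gamma k=0.002$. Thus live multipliers stay at least $0.485$, and a cut being relaxed has $\tilde u=\beta_j-\tilde s_j\ge0.48$. If it is retired, its multiplier is $\tilde u$. If it is halved, then $\beta_j'=\beta_j/2+3\tilde u/2\ge1$, and its multiplier at the old center is at least $2\tilde u-\gamma\ge0.9$. This proves the invariants.

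The condition $\nabla q(z)=0$ says that $z$ also minimizes $\frac12|x|^2-\sum_ju_js_j(x)$, with the current multipliers held fixed. The minimum is $\Psi+\frac12\sum_{j\text{ live}}s_j(z)^2\ge\Psi$. Evaluating this function at $x^*$ gives
$$\Psi+\tfrac12|z-x^*|^2+\sum_ju_js_j(x^*)\le\tfrac12 .$$
After $t$ additions and $p$ relaxations, therefore,
$$0.09\,p+\tfrac12|z-x^*|^2+0.48\,\eta\sum_j|a_j|\le\tfrac12+0.006\,t. \tag{3}$$
In particular, $p\le6+t/15$ and $\sum_j|a_j|\le(t+2)/\eta$.

At least $t-p$ cuts are live. Order them by the time they were last added or halved. The matrix $M_j=I+\sum_{i<j}a_ia_i^T$ is dominated by the Hessian just before the last change to cut $j$, since all its terms were already present then. Hence $a_j^TM_j^{-1}a_j\ge0.009^2$. For an addition this follows from the scaling, and for a halving it follows from the test in Step 2. The matrix determinant lemma now gives
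$$(1+0.009^2)^{14t/15-6}\le\det M\le\big(1+(t+2)^2/\eta^2\big)^n .$$
Thus $t=O(nL)$, and (3) bounds $p$ and $|z-x^*|$. □

### 4.2 Estimating the center

Fix a phase, with initial center $z_0$. In this section and the next we use the *phase coordinates* $v$, defined by $x=z_0+Ev$. Projections refer to these coordinates, and we keep the symbols $z$ and $M$ for the transformed center and Hessian. The norms $\|\cdot\|_M$ and $\|\cdot\|_*$ are unaffected. A normal $a$ becomes $E^Ta$, which is the product we want to postpone.

Let the rows of $A$ be the original normals of the cuts that are live at the start of the phase. Call a vector $v$ *explicit* if we store $v$, $Ev$ and $AEv$. This takes $O^*(n)$ numbers, and linear combinations of explicit vectors are explicit. Any cut can be evaluated at an explicit vector through $Ev$, without transforming its normal.

We obtain explicit vectors from three sources.

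- At the start of the phase, we make the transformed normals of all live cuts explicit, in $O^*(n^\omega)$ operations.
- At the end of each batch, we do the same for the cuts added in that batch, in $O^*(n^{2.001})$ operations. Until then these cuts are *pending*.
- We generate explicit standard Gaussian vectors in blocks of $n$, at a cost of $O^*(n^\omega)$ per block. Each vector is used only once.

A cut is *touched* once it has been produced or selected for relaxation in the current phase. A newly produced cut counts as pending while its norm is being estimated. Define:

- $S$, the span of the transformed normals of all touched cuts;
- $W$, the span of those that are not pending;
- $U=S\cap W^\perp$.

Both $S$ and $W$ grow during the phase, and $\dim S\le h$, $\dim U\le k$. We maintain an explicit orthonormal basis $V_W$ of $W$ by Gram–Schmidt, at a cost of $O^*(nh)$ per vector.

Up to a constant,
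$$q(v)=\tfrac12|v|^2+\Gamma(v),$$
where $\Gamma$ is a known sum of univariate quadratics in the touched cuts. So $z\in S$, and $M$ acts as the identity on $S^\perp$. Removing the pending terms from $M$ leaves a positive definite matrix that acts as the identity on $W^\perp$. Hence
$$M\succeq P_{W^\perp}\succeq P_U. \tag{4}$$
At the start of a batch we have $z\in W$. By Lemma 4.1 and (4), each update moves $z$ by a vector whose projection on the current $W^\perp$ has length at most $1$. Therefore
$$|P_Uz|\le k. \tag{5}$$

**The sketch.** Take a fresh standard Gaussian $n\times d$ matrix $Y$ with explicit columns. Apply the linear parts of the pending cuts to $P_{W^\perp}Y$, obtaining a matrix with at most $k$ rows. Let the columns of $Q$ be an orthonormal basis of its row space. Set
$$V=\big[\,V_W,\ \ d^{-1/2}P_{W^\perp}YQ\,\big],\qquad
\hat y=\arg\min_y\Big(\tfrac12|y|^2+\Gamma(Vy)\Big),\qquad \tilde z=V\hat y .$$
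Let $\hat M$ be the Hessian of this small quadratic. Let $\Phi v$ list the linear parts of the touched cuts at $v$, each scaled as it was when first touched. The quantities used by Search are
$$\tilde s_j=s_j(\tilde z),\qquad
\|a\|_*^2\approx(V^Ta)^T\hat M^{-1}(V^Ta),$$
$$Z(\xi)=\tilde z+\sigma\xi-\sigma V(\Phi V)^+\Phi\xi ,$$
where $a$ is the transformed normal of a touched cut, and $+$ denotes the pseudoinverse. Every execution of Step 1, every norm estimate and every trial uses its own sketch.

**Lemma 4.2** *With high probability, the estimates from a sketch satisfy (P1) and (P2). Moreover, on an event of high probability determined by $P_SY$,*
$$Z(\xi)=\bar z+\sigma P_{S^\perp}\xi+\zeta(\bar z-\sigma P_S\xi), \tag{6}$$
*where $\bar z\in S$ is determined by $P_SY$ and $\|\bar z-z\|_M=O(1/(Ck))$. Here $\zeta:S\to S^\perp$ is a linear map. Conditional on $P_SY$, for each $v\in S$,*
$$\zeta(v)\sim\mathcal N(0,\rho^2P_{S^\perp})\quad\text{for some }\rho\le2|P_Uv|/\sqrt d. \tag{7}$$

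*Proof.* The projections of the pending normals on $W^\perp$ span $U$. Thus $Q$ is determined by $P_UY$ and spans its row space. Put
$$V_0=P_SV=[\,V_W,\ d^{-1/2}P_UYQ\,].$$
Almost surely $V_0$ is a bijection onto $S$, and $V_0V_0^T=P_W+P_UYY^TP_U/d$. By (2), with high probability,
$$|V_0^{-1}v|^2=v^T(I+\Delta)v\qquad(v\in S),$$
where $\Delta=P_U\Delta P_U$ and
$$\|\Delta\|=O\big(\sqrt{kL/d}\big)=O\big(1/(Ck^2)\big).$$

Define $\zeta(v)=VV_0^{-1}v-v$. This equals $d^{-1/2}P_{S^\perp}YQ$ applied to the last $\dim U$ coordinates of $V_0^{-1}v$, which have length at most $2|P_Uv|$. Since $P_{S^\perp}Y$ is independent of $P_SY$, we obtain (7).

The function $\Gamma$ depends only on the projection onto $S$. Hence $\bar z=V_0\hat y$ minimizes $q(v)+\frac12v^T\Delta v$ on $S$, and $(M+\Delta)(\bar z-z)=-\Delta z$. Take the inner product with $\bar z-z$ and use (4) and (5):
$$(1-\|\Delta\|)\,\|\bar z-z\|_M\le\|\Delta\|\,|P_Uz|=O(1/(Ck)).$$

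We have $\tilde z=\bar z+\zeta(\bar z)$. For a live cut, $|P_{S^\perp}a_j|\le\|a_j\|_*\le1$. So with high probability
$$|s_j(\tilde z)-s_j(z)|=O\big(1/(Ck)\big)+O\big(k\sqrt{L/d}\big)\le\gamma .$$
If no cut is pending, then $U=\{0\}$ and $\tilde z=z$. This proves (P1).

For $a\in S$, the estimate of $\|a\|_*^2$ equals $a^T(M+\Delta)^{-1}a$. By (4), $-\|\Delta\|M\preceq\Delta\preceq\|\Delta\|M$, which proves (P2).

Finally, $\Phi$ has kernel $S^\perp$. So $\Phi V=\Phi V_0$ is injective, and $(\Phi V)^+\Phi\xi=V_0^{-1}P_S\xi$. Substitution gives (6). □

**Cost.** A sketch requires a bounded number of products with dimensions at most $O^*(n)$, $O^*(h)$ and $O^*(h)$, inversions of size at most $h$, and Gram–Schmidt on $k$ vectors in $\mathbb{R}^d$. The values of the untouched live cuts are read from $AE\tilde z$.

We store the cloud as $X(\xi)=v+\sigma\xi-\Theta\Phi\xi$, where $v$ and the at most $h$ columns of $\Theta$ are explicit. Averaging with $Z$ preserves this form, and a newly touched cut contributes a zero column. Evaluating $X$, $X'$ and $Z$ on $N=O^*(h)$ vectors involves products of the same dimensions as above.

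Thus each estimate or trial costs $O^*(nh^{\omega-1})$ operations and consumes $O^*(h)$ explicit Gaussian vectors.

### 4.3 Cuts from a noisy center

We first record two properties of the cloud. For the current subspace $S$,
$$X(\xi)=X(P_S\xi)+\sigma P_{S^\perp}\xi. \tag{8}$$
This holds at the start of the phase. It remains true when $S$ grows, and by (6) it is preserved when a trial is accepted.

Next, with high probability $\|Y\|=O(\sqrt{ndL})$, and the proof of Lemma 4.2 gives $|\zeta(v)|\le2\|Y\|\,|P_Uv|/\sqrt d$. So $\|Z(\xi)-z\|_M=O(k\sqrt{nL})$ for all $\xi$ with $\sigma|\xi|\le1$. Each sampled $\xi$ meets this condition with high probability. In the original coordinates we have $M\succeq I$, and the cloud is a convex combination of its initial value and past target maps. By Lemma 4.1, all tested points therefore lie in $B(0,D)$.

**Lemma 4.3** *Except with probability $O(Ne^{-L})$, any cut produced by a trial satisfies (P3).*

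*Proof.* Write $X,X',Z$ for the values of these maps at the selected $\xi$. We have
$$\tau(Z-x^*)=(1-\tau)(X'-X)+\tau(X'-x^*).$$
Apply (1) at $X'$, with $y=X$ and with $y=x^*$. Using the two tests in the trial,
$$\tau s(x^*)\ge f(X')-(1-\tau)f(X)-\theta
\ge\tfrac\tau2\tilde f(X)-3\theta\ge2\tau\eta .$$
Hence $g\ne0$, and $s(x^*)\ge2\eta\ge\eta|g|$ in the original coordinates.

It remains to prove that $|g\cdot(Z-z)|\le\frac12\|g\|_*$. Imagine running the subgradient routine at $X'(\xi)$ for each of the $N$ samples, with separate coins. We prove the bound with high probability for a fixed sample. A union bound then covers the selected one.

Condition on the past, on $P_SY$, on $P_S\xi$, and on the coins. We may assume that the event in Lemma 4.2 holds and that $\sigma|P_S\xi|\le1$. Put
$$\xi_\perp=P_{S^\perp}\xi,\qquad \zeta=\zeta(\bar z-\sigma P_S\xi).$$
These are independent isotropic Gaussians on $S^\perp$. By (4), (5) and (7), each coordinate of $\zeta$ has standard deviation $\rho\le6k/\sqrt d$. By (6),
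$$Z-z=(\bar z-z)+\sigma\xi_\perp+\zeta .$$
With high probability the first two terms have $M$-norm $O(1/C)$.

By (6) and (8), the point $X'$ is a fixed vector plus
$$\chi=\sigma\xi_\perp+\tau\zeta .$$
Thus $g$ is a function of $\chi$. Gaussian regression gives
$$\zeta=\frac{\tau\rho^2}{\sigma^2+\tau^2\rho^2}\,\chi+\zeta',$$
where $\zeta'$ is a centered Gaussian that is independent of $\chi$ and has covariance at most $\rho^2P_{S^\perp}$.

The first summand lies in $S^\perp$, and its coordinates have standard deviation at most $\tau\rho^2/\sigma$. With high probability its $M$-norm is
$$O\Big(\frac{\tau\rho^2\sqrt{nL}}{\sigma}\Big)
=O\Big(\frac{Cnk^2L}{hd}\Big)
=O\Big(\frac{nk^2}{Ch^2}\Big)=O(1/C).$$
The second summand is independent of $g$. So with high probability
$$|g\cdot\zeta'|=O(\rho\sqrt L)\,|P_{S^\perp}g|=O(1/C)\,\|g\|_* .$$
Altogether $|g\cdot(Z-z)|=O(1/C)\|g\|_*$, which suffices for large $C$. □

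**Lemma 4.4** *Except with probability $e^{-L}$ per trial, every phase has fewer than $J$ accepted trials.*

*Proof.* Given $X$ and $Z$, call $\xi$ *decisive* if it meets either of the two tests in the trial. If the decisive set has Gaussian measure greater than $1/(2J)$, then the trial is accepted with probability at most $(1-1/(2J))^N\le e^{-L}$. So assume that this measure is at most $1/(2J)$ in every accepted trial.

Suppose a phase has $J$ accepted trials, with successive clouds $X_0,\dots,X_J$. Their decisive sets have total measure at most $1/2$. Hence some $\xi$ with $\sigma|\xi|\le1$ lies outside all of them. For this $\xi$,
$$8\eta<\tilde f(X_{J-1}(\xi))\le(1-\tau/2)^{J-1}\tilde f(X_0(\xi))\le e^{1-CL/4}\cdot O(\sqrt{nL}).$$
The last step uses Lemma 4.1, the Lipschitz bound and $f(x^*)\le0$. For large $C$ this is a contradiction. □

### 4.4 Proofs of Theorems 2.2 and 2.1

*Proof of Theorem 2.2.* A returned point has $f\le8\eta+\theta\le9\eta$.

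Suppose $x^*$ exists, and follow the run up to the first failure of any high probability event above. By Lemmas 4.2 and 4.3, properties (P1)–(P3) hold until then. Lemma 4.1 gives $O(nL)$ updates, and hence $O(nL/h)$ phases. Lemma 4.4 gives $O(nL^2)$ trials. The total probability of failure is $O(n^2L^4e^{-L})$, which is at most $\delta$ for large $C_0$.

Each added cut uses one subgradient. Each trial uses $2N$ evaluations, for a total of $O^*(nh)=O^*(n^{1.57})$. The other costs are listed below, up to $O^*$.

| Task | Number | Cost of each | Total |
|---|---|---|---|
| Starting a phase | $n/h$ | $n^{\omega}$ | $n^{2.814}$ |
| Ending a batch | $n/k$ | $n^{2.001}$ | $n^{2.939}$ |
| Generating a Gaussian block | $h+n/h$ | $n^{\omega}$ | $n^{2.938}$ |
| An estimate or a trial | $n$ | $nh^{\omega-1}$ | $n^{2.774}$ |

A run with no failure cannot continue past these bounds, so it returns a point. The same bounds hold on every run, because Search enforces them. □

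*Proof of Theorem 2.1.* Translate and scale so that $X_{\rm init}=0$ and $R=1$. We may assume $\varepsilon\le1$. Put $\eta=r\varepsilon/40$, and for $v\in[-1,0]$ let
$$f_v(x)=\max\{\,r\|x\|_K-r+10\eta,\ \ c\cdot x-v\,\}.$$
This function is convex and $1$-Lipschitz. Lemma 3.2(a) evaluates it, and identifies a piece whose value is within $\theta/2$ of the maximum. Either Lemma 3.2(b) or the vector $c$ then supplies an approximate subgradient. So one run of Search makes $O^*(n^2)$ membership queries and uses $O^*(n^{2.94})$ operations, including all writes to the query array.

Let $v^*=\inf_Kc\cdot x\in[-1,0]$. Any point returned for $f_v$ has $\|x\|_K<1$, so it lies in $K$, and it satisfies $c\cdot x\le v+9\eta$. If $v\ge v^*+\varepsilon/4$, then $(1-\varepsilon/4)$ times a minimizer over the closure of $K$ can serve as $x^*$.

Bisect $[-1,0]$ until the interval has length at most $\varepsilon/4$. Move the upper endpoint when Search returns a point, and the lower endpoint otherwise. Keep the last point returned, or $0$ if there is none. Divide the failure probability $\delta$ equally among the $O(\log(2/\varepsilon))$ runs.

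With probability at least $1-\delta$, the lower endpoint never exceeds $v^*+\varepsilon/4$. The point kept then has objective value at most $v^*+\varepsilon/2+9\eta\le v^*+\varepsilon$. □

## 5 The optimality of the query bound

Vempala [15, Theorem 1.1] considers convex bodies that contain the unit ball and lie in a concentric ball of radius $O(n^{3/2})$. He proves that approximating the maximum of a linear function to within a factor of two, with probability $2/3$, requires $\Omega(n^2/\log^2n)$ membership queries in expectation. The query bound of Theorem 2.1 is therefore optimal up to logarithmic factors.

His result also explains the role of the persistent array. An algorithm that rewrites all $n$ coordinates for every membership query must spend $\Omega(n^3/\log^2n)$ operations on writing alone. Ours writes only $O^*(n^{1.57})$ queries in full. Each of the others differs from its predecessor in at most two coordinates. Part (b) of the next theorem does not need this convention.

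## 6 Extending to arbitrary convex functions

**Theorem 6.1** *Let $F:\mathbb{R}^n\to\mathbb{R}$ be convex and $1$-Lipschitz, and let it be given by an evaluation oracle.*

*(a) Theorem 2.1 holds with $F$ as the objective, using $O^*(n^2)$ evaluations in addition to the membership queries.*

*(b) If a subgradient oracle is also available, then $F$ can be minimized over the unit ball to within $\varepsilon$, with probability at least $1-\delta$, using $O^*(n)$ subgradients, $O^*(n^{1.57})$ evaluations and $O^*(n^{2.94})$ operations. This count includes writing every query in full.*

*Proof.* Use $F(x)-F(0)$ in place of $c\cdot x$ in the definition of $f_v$. The reduction needs only convexity and the Lipschitz bound. For (a), the proof of Lemma 3.2(b) applies to $F$, with each threshold comparison made by an evaluation. For (b), the first piece of $f_v$ is $|x|-1+10\eta$, so both pieces have directly available subgradients. Theorem 2.2 gives the stated counts. □

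## 7 Conclusions and future work

Convex optimization with a membership oracle can be done in subcubic time with a nearly optimal number of queries. We have not optimized the exponent $2.94$, and it would be interesting to reach the cost of matrix multiplication. Our bounds count exact arithmetic operations, and we have not analyzed bit complexity.

The trials rely on many function values to decide where a subgradient is worth computing. We do not know whether subcubic time is possible with only $O^*(n)$ calls to a separation oracle and no other queries.

## A Remaining proofs

*Proof of Lemma 3.2.* The function $\phi$ is convex and $1$-Lipschitz, and $0\le\phi(x)\le|x|$. For $\alpha>0$, a query at $rx/\alpha$ compares $\phi(x)$ with $\alpha$. The answer "inside" implies $\phi(x)\le\alpha$, and "outside" implies $\phi(x)\ge\alpha$. Bisection on $\alpha$ proves (a), and in fact gives any accuracy $e^{-O(L)}$.

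For (b), put $\kappa=\theta/(100nD)$ and $t_0=\kappa^2e^{-L}/n$. Draw $p$ uniformly from $x+[0,\kappa]^n$. Almost surely $g=\nabla\phi(p)$ exists.

For a convex $1$-Lipschitz function $\psi$ on the line, the measure $\psi''$ has mass at most $2$. Hence
$$\int_{\mathbb{R}}\big(\psi(t+t_0)+\psi(t-t_0)-2\psi(t)\big)\,dt\le2t_0^2 .$$
So each second difference $\phi(p+t_0e_i)+\phi(p-t_0e_i)-2\phi(p)$ has expectation at most $2t_0^2/\kappa$. By Markov's inequality, all $n$ of them are at most $\kappa t_0$, except with probability $2e^{-L}$. In that case convexity gives
$$0\le\phi(p+te_i)-\phi(p)-tg_i\le\kappa|t|\qquad(|t|\le t_0,\ 1\le i\le n). \tag{9}$$

By bisection, find a single threshold $\alpha$ with
$$\kappa t_0\le\alpha-\phi(p)\le(1+\kappa)\kappa t_0 .$$
For $y\in[\kappa,1]$, compare $\phi(p+te_i)$ with $\alpha$ at $t=\kappa t_0/y$. By (9), "outside" implies $g_i\ge y-\kappa$, and "inside" implies $g_i\le y+\kappa$. Thus $O(L)$ bisection steps on $y$ determine $\max(g_i,0)$ to within $2\kappa$. Repeating with $-e_i$ determines $g_i$ to within $4\kappa$.

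Each of these queries is the fixed point $rp/\alpha$ with one coordinate altered. It can therefore be written in $O(1)$ operations, and the total cost is $O(nL)$.

The resulting vector $\tilde g$ satisfies $|\tilde g-g|\le4\kappa\sqrt n$, so $|\tilde g|\le2$. For $|x'|\le D$,
$$\phi(x')\ge\phi(p)+g\cdot(x'-p)\ge\phi(x)+\tilde g\cdot(x'-x)-2\kappa\sqrt n-8\kappa\sqrt n\,D .$$
The last two terms total at most $\theta/2$ in absolute value. □
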